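\documentclass[12pt]{article}

\usepackage[a4paper]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\DeclareMathOperator{\lin}{lin}

\title{On Integral Linear Constraints on Cones\\ without Controllability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we remove the controllability and interior assumptions from the cone analog of the Kalman-Yakubovich-Popov Lemma due to Vladu, Megretski and Rantzer. In finite dimensions, for every convex cone $K$ and every system $\frac{d}{dt}E(z)=L(z)$, an integral linear constraint holds for all integrable $K$-valued trajectories on the real line if and only if a conic inequality is solvable on an explicit subcone. This subcone is found in at most as many steps as there are states. For closed cones in Banach spaces, the equivalence persists under a closed range condition which cannot be omitted. When $L$ maps $K$ onto the state space, the subcone is $K$ itself, and the equivalence extends to delay, convolution and constant coefficient partial differential equations with static part $L$. Finally, for any closed translation invariant space of integrable signals with finitely many components, we characterize the integrals of its $K$-valued members.
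\end{abstract}

\section{Introduction}
The Kalman-Yakubovich-Popov (KYP) Lemma reduces an integral quadratic constraint on the trajectories of a linear system to a linear matrix inequality \cite{willems,rantzer}. For positive systems, integral linear constraints are reduced in the same way to entrywise inequalities \cite{briat13}. In both cases, a statement about infinitely many signals is certified by a single algebraic object.

Recent work explains this similarity by viewing both problems as linear problems on a cone, e.g., \cite{bamieh,briat26} for matrix-valued systems. For general cones, the strongest statement known to us is that of Vladu, Megretski and Rantzer \cite[Theorem 3]{vmr}. They consider finite-dimensional spaces $Z,X$, a convex cone $K\subseteq Z$ and the system
\begin{equation}\label{eq:sys}
\frac{d}{dt}E(z)=L(z),
\end{equation}
where $E,L:Z\to X$ are linear. They assume that $E(K)$ has nonempty interior and that the system is controllable on $K$, meaning that any point of $E(K)$ can be steered to any other by a continuous $K$-valued solution. They then show that a linear functional $m^*$ has a nonnegative integral along every integrable $K$-valued solution on $\R$ if and only if some $p^*\in X^*$ satisfies $p^*(L(z))\le m^*(z)$ on $K$. Both conditions are further equivalent to nonnegativity of $m^*$ at the equilibria in $K$.

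Controllability on a cone is a demanding assumption. It fails already for $\dot x=u$ with $|u|\le x$, where the state can never leave the origin. The spectral tests for it in \cite{afo} and, in discrete time, \cite{eising} require conditions on the set of admissible states. On the semidefinite cone, controllability is tied to strict feasibility \cite{you}. A lack of strict feasibility in a given conic program can be repaired by facial reduction \cite{bw,liu}, a method that has also been used in $H_\infty$ control \cite{waki}. This does not, however, tell which equilibria are seen by integrable trajectories, and that is what decides an integral constraint.

The purpose of this paper is to answer that question. The main result (Theorem \ref{thm:main}) is a KYP Lemma on cones which in finite dimensions makes no assumption on $E$, $L$ or the convex cone $K$. The conic inequality is imposed on a subcone obtained in at most $\dim X$ steps, and this subcone equals $K$ under the assumptions of \cite{vmr}. The equivalence also holds for closed cones in Banach spaces, possibly with empty interior, under a closed range condition. On the way, we show that the equivalence of \cite{vmr} holds unchanged as soon as $L(K)=X$, also for closed cones in Banach spaces and for delay, convolution and partial differential equations (Theorem \ref{thm:onto}). Unless $K$ contains no nonzero equilibrium, no weaker condition on $L$ and $K$ alone suffices. For signals with finitely many components, Theorem \ref{thm:behavior} removes this condition too, for an arbitrary closed translation invariant linear behavior in $L_1$.

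The proof in \cite{vmr} steers the state to an equilibrium, waits, and steers it back. We instead construct trajectories as sums of squares of band-limited functions with coefficients in $K$ (Theorem \ref{thm:approx}). On such sums, differentiation is a small operator, so that Robinson's perturbation argument for convex processes \cite{robinson} applies. A by-product is a Banach space version of a theorem of Ruzsa and Sz\'ekely on nonnegative convolutions \cite{rs}. Our reductions borrow from facial reduction and from the subspace sequences of Wong \cite{wong}.

Section \ref{sec:prelim} fixes the setting. The results are stated and applied in Section \ref{sec:results} and proved in Section \ref{sec:proofs}, and Section \ref{sec:concl} contains the conclusions.

\section{Preliminaries}\label{sec:prelim}
This section introduces the cones and the systems to be considered.

Throughout, $Z$ and $X$ are real Banach spaces, $B(Z,X)$ is the space of bounded linear operators, and a star marks duals and adjoints. A convex cone is a nonempty set closed under nonnegative linear combinations. We call it \emph{admissible} if it is closed or lies in a finite-dimensional subspace. Thus every convex cone in a finite-dimensional space is admissible, and admissibility survives intersection with closed subspaces. For $q^*\in Z^*$, the notation $q^*\preceq_{K^*}0$ means that $q^*(z)\le 0$ for all $z\in K$. The largest subspace in a convex cone $C$ is $\lin C=C\cap -C$. For $z_0\in K$, put
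$$F(z_0)=\{v\in Z\mid z_0\pm\varepsilon v\in K\text{ for some }\varepsilon>0\}.$$
This is a subspace containing $z_0$, namely the span of the smallest face of $K$ that contains $z_0$. Note that $F(z_0)\subseteq F(\lambda z_0+z_1)$ for $\lambda>0$ and $z_1\in K$.

Integrals are Bochner integrals, over the whole domain unless otherwise indicated, and $\hat z(\omega)=\int e^{-i\omega\cdot t}z(t)\dd t$. Besides (\ref{eq:sys}), we consider equations $P(z)=0$ for $z\in L_1(\R^d;Z)$, where
\begin{equation}\label{eq:P}
P(z)=\sum_{|\alpha|\le r}\partial^\alpha\int M_\alpha(h)\,z(\cdot-h)\dd\nu(h).
\end{equation}
Here $\nu$ is a $\sigma$-finite Borel measure on $\R^d$, the functions $M_\alpha:\R^d\to B(Z,X)$ are Bochner integrable with respect to $\nu$, and derivatives are taken in the sense of distributions. The \emph{symbol} and the \emph{static part} of $P$ are
$$\hat P(s)=\sum_{|\alpha|\le r}s^\alpha\int e^{-s\cdot h}M_\alpha(h)\dd\nu(h),\qquad L=\hat P(0),$$
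the former being defined at least for $s\in i\R^d$. If $P(z)=0$, then $\hat P(i\omega)\hat z(\omega)=0$ for all $\omega$. In particular, $L(\int z)=0$. The set of \emph{trajectories} is
$$H=\{z\in L_1(\R^d;Z)\mid P(z)=0\text{ and }z(t)\in K\text{ a.e.}\}.$$

System (\ref{eq:sys}) is the case $d=1$, $\hat P(s)=L-sE$. For an integrable solution of (\ref{eq:sys}), $E(z)$ agrees a.e.\ with a primitive $x$ of $L(z)$, which we call the state. Since $x$ is integrable and has limits at $\pm\infty$, both limits vanish, and so
\begin{equation}\label{eq:state}
x(t)=L\Big(\int_{-\infty}^t z(\tau)\dd\tau\Big)=-L\Big(\int_t^\infty z(\tau)\dd\tau\Big).
\end{equation}

We shall need two known facts, the second of which is the open mapping theorem for cones \cite{robinson}.

\begin{lemma}\label{lem:cone}
Let $K\subseteq Z$ be an admissible cone.
\begin{enumerate}
\item[(a)] If $z$ is integrable with respect to a positive measure and $z\in K$ a.e., then $\int z\in K$. In particular, $K$ contains the sums of its absolutely convergent series. If $\dim Z<\infty$, then also $z\in F(\int z)$ a.e.
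\item[(b)] If $L\in B(Z,X)$ and $L(K)=X$, there is $c>0$ such that every $x\in X$ equals $L(k)$ for some $k\in K$ with $\norm{k}\le c\norm{x}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For closed $K$, the claim $\int z\in K$ follows from the Hahn-Banach theorem. If $K$ lies in a finite-dimensional subspace, let $W$ be a subspace of least dimension which contains $z$ a.e. Suppose that $\int z$ is not interior to $K\cap W$ relative to $W$. Then some nonzero $q^*\in W^*$ is nonnegative on $K\cap W$ and satisfies $q^*(\int z)\le0$. This forces $q^*(z)=0$ a.e., contrary to the choice of $W$. Hence $\int z\in K$ and $W\subseteq F(\int z)$.

(b) The closure of $\{L(k)\mid k\in K,\ \norm{k}\le1\}$ is convex and absorbing, so by Baire's theorem it contains a ball $\norm{x}\le\rho$ with $\rho>0$. For $x$ in this ball, choose successively $k_j\in K$ with $\norm{k_j}\le2^{-j}$ and $\norm{x-L(k_0+\dots+k_j)}\le2^{-j-1}\rho$. By (a), $k=\sum_jk_j$ lies in $K$. Since $L(k)=x$ and $\norm{k}\le2$, we may take $c=2/\rho$.
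\end{proof}

\section{Results}\label{sec:results}
We begin with the construction on which the other results rest. It shows that when $L(K)=X$, a slowly modulated equilibrium is close to an exact trajectory. For $P$ as in (\ref{eq:P}) and $\Omega>0$, put
$$\delta(\Omega)=\int\min(2,\Omega|h|)\norm{M_0(h)}\dd\nu(h)+\sum_{0<|\alpha|\le r}\Omega^{|\alpha|}\int\norm{M_\alpha(h)}\dd\nu(h).$$
By dominated convergence, $\delta(\Omega)\to0$ as $\Omega\to0$. For system (\ref{eq:sys}), $\delta(\Omega)=\Omega\norm{E}$.

\begin{theorem}\label{thm:approx}
Suppose that $K\subseteq Z$ is admissible and that the static part of $P$ satisfies $L(K)=X$. Let $c$ be as in Lemma \ref{lem:cone} and let $c\,\delta(\Omega)<\theta<1$. Let $f\in L_2(\R^d)$ be real, with $\norm{f}_2=1$ and $\hat f(\omega)=0$ for $|\omega|>\Omega/2$. Then for every $z_0\in K\cap\ker L$ there is a smooth $z:\R^d\to K$ in $H$ such that $\hat z(\omega)=0$ for $|\omega|>\Omega$ and
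$$\int\norm{z(t)-f(t)^2z_0}\dd t\le\frac{\theta}{1-\theta}\norm{z_0}.$$
\end{theorem}

As a first consequence, both assumptions of \cite[Theorem 3]{vmr} can be replaced by a static one.

\begin{theorem}\label{thm:onto}
Suppose that $K\subseteq Z$ is admissible and that the static part of $P$ satisfies $L(K)=X$. For each $m^*\in Z^*$, the following are equivalent:
\begin{enumerate}
\item[(i)] Some $p^*\in X^*$ satisfies $L^*(p^*)-m^*\preceq_{K^*}0$.
\item[(ii)] $\int m^*(z(t))\dd t\ge0$ for all $z\in H$.
\item[(iii)] $m^*$ is nonnegative on $K\cap\ker L$.
\end{enumerate}
Conversely, suppose that $K$ is admissible and that $L\in B(Z,X)$ satisfies $L(K)\ne X$ and $K\cap\ker L\ne\{0\}$. Then there are $E\in B(Z,X)$ and $m^*\in Z^*$ such that (ii) holds for system (\ref{eq:sys}), while (i) and (iii) fail.
\end{theorem}
\begin{proof}
Both theorems are proved in Section \ref{sec:proofs}.
\end{proof}

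When $L(K)\ne X$, conditions (i) and (iii) must therefore be modified. Identity (\ref{eq:state}) suggests how: a trajectory can only move the state in directions in which the motion can be reversed.

\begin{definition}\label{def:S}
For $E,L\in B(Z,X)$ and a closed subspace $V\subseteq X$, put
$$K_V=\{z\in K\mid E(z)\in V,\ L(z)\in V\}.$$
The reversible subspace $S$ is the largest closed subspace $V$ in which $\lin L(K_V)$ is dense.
\end{definition}

A largest one exists: since $K_V$ increases with $V$, the closed span of all such subspaces has the same property. We can now state the main result.

\begin{theorem}\label{thm:main}
Consider system (\ref{eq:sys}) with arbitrary $E,L\in B(Z,X)$ and an admissible cone $K\subseteq Z$. If $\dim X=\infty$, assume that $L(K_S)$ is closed. For each $m^*\in Z^*$, the following are equivalent:
\begin{enumerate}
\item[(i)] Some $p^*\in X^*$ satisfies $L^*(p^*)-m^*\preceq_{K_S^*}0$.
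\item[(ii)] $\int_{-\infty}^\infty m^*(z(t))\dd t\ge0$ for all $z\in H$.
\item[(iii)] $m^*(z_0)\ge0$ whenever $z_0\in K$, $L(z_0)=0$ and $E(z_0)\in S$.
\end{enumerate}
If $\dim X=n<\infty$, then $S=S_n$, where
\begin{equation}\label{eq:wong}
S_0=X,\qquad S_{j+1}=\lin L(K_{S_j}),
\end{equation}
and a fourth equivalent condition is:
\begin{enumerate}
\item[(iv)] There are $0\le k\le n$ and $p_1^*,\dots,p_k^*,p^*\in X^*$ such that, with $V_0=X$ and $V_j=V_{j-1}\cap\ker p_j^*$,
$$L^*(p_j^*)\preceq_{K_{V_{j-1}}^*}0\quad(1\le j\le k),\qquad L^*(p^*)-m^*\preceq_{K_{V_k}^*}0.$$
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Section \ref{sec:proofs}.
\end{proof}

The subspace $S$ is tied to first order dynamics. To treat other dynamics without assuming $L(K)=X$, we use the following consequence of Theorem \ref{thm:approx}.

\begin{corollary}\label{cor:rs}
Let $K\subseteq Z$ be admissible and let $y\in L_1(\R^d;Z)$ satisfy $\int y\in\mathrm{Int}(K)$. Then there is a probability density $g$ on $\R^d$ such that $g*y\in K$ a.e.
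\end{corollary}

Now let $\dim Z=N<\infty$ and let $\mathcal B$ be any closed translation invariant subspace of $L_1(\R^d;Z)$, such as the kernel of an operator (\ref{eq:P}). For a subspace $U\subseteq Z$, define
$$\N(U)=\Big\{\int y\ \Big|\ y\in\mathcal B,\ y(t)\in U\text{ a.e.}\Big\}.$$
This is a subspace of $U$, and its definition involves no inequalities. Put
\begin{equation}\label{eq:W}
W_0=Z,\qquad W_{j+1}=\bigcup_{z_0\in K\cap\N(W_j)}F(z_0),\qquad W=W_N.
\end{equation}
The proof below shows that the $W_j$ form a decreasing sequence of subspaces.

\begin{theorem}\label{thm:behavior}
Let $\dim Z<\infty$, let $\mathcal B$ be as above and let $K\subseteq Z$ be any convex cone. A vector $z_0\in K$ is the integral of a $K$-valued member of $\mathcal B$ if and only if $z_0\in\N(F(z_0))$. Moreover, for each $m^*\in Z^*$, the following are equivalent:
\begin{enumerate}
\item[(i)] Some $q^*\in Z^*$ vanishes on $\N(W)$ and satisfies $q^*-m^*\preceq_{(K\cap W)^*}0$.
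\item[(ii)] $\int m^*(z(t))\dd t\ge0$ for all $K$-valued $z\in\mathcal B$.
\item[(iii)] $m^*$ is nonnegative on $K\cap\N(W)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The corollary and the theorem are proved in Section \ref{sec:proofs}.
\end{proof}

The following remarks compare these results with earlier work and examine their assumptions.

\begin{remark}
The proof of \cite[Theorem 3]{vmr} begins by deducing $L(K)=X$ from the assumptions made there. In that case $S=X$ and $K_S=K$, so Theorems \ref{thm:onto} and \ref{thm:main} both contain that result. It does not matter that \cite{vmr} uses more regular trajectories, since our proofs of these two theorems apply condition (ii) only to smooth ones. The static equivalence of (i) and (iii) in Theorem \ref{thm:onto} is standard, cf.\ \cite{zk} and \cite[Theorem 1]{vmr}. The new part is that (ii) implies them.
\end{remark}

\begin{remark}
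The condition $L(K)=X$ is much weaker than those of \cite{vmr}. Take $X=L_1[0,1]$, $A\in B(X,X)$ with $\norm{A}<1$, and $\dot x=Ax+u$ on $K=\{(x,u)\mid |u|\le x\}$. For any $b\in X$, the contraction $u\mapsto b-A|u|$ has a fixed point, at which $L(|u|,u)=b$. Thus Theorem \ref{thm:onto} applies. Yet $K$ and $E(K)$ have empty interior, and $\norm{\dot x}\le2\norm{x}$, so no nonzero state can be steered to or from the origin.
\end{remark}

\begin{remark}
Let $K=Z=X=\ell_2$ and $E=I$. If $L$ is the backward shift, then $L(K)=X$, and $L-i\omega I$ is invertible for $|\omega|>1$. Hence every trajectory is band-limited, so this feature of Theorem \ref{thm:approx} cannot be avoided. If instead $Le_1=0$ and $Le_{k+1}=e_k/k$, then $L$ has dense range, so $S=X$. Since $\norm{L^k}=1/k!$, the operator $L-i\omega I$ is invertible for all $\omega\ne0$, and $H=\{0\}$. For $m^*(z)=-\langle e_1,z\rangle$, condition (ii) of Theorem \ref{thm:main} then holds, while (i) and (iii) fail. The closedness assumption can therefore not be omitted.
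\end{remark}

\begin{remark}
The recursion (\ref{eq:wong}) is a conic form of a Wong sequence \cite{wong}, and condition (iv) resembles the certificates of facial reduction \cite{bw,liu}. It can be read in the manner of nested Matrosov functions \cite{loria}. Along a trajectory, $p_1^*(x(t))$ is nonincreasing and tends to zero at both ends, so it vanishes. The same then follows for $p_2^*,\dots,p_k^*$, and $p^*$ is a storage function on what remains. Each step thus restricts $E(z)$ as well as $L(z)$, whereas facial reduction of the static problem does not involve $E$.
\end{remark}

\begin{remark}
For $Z=\R$, Corollary \ref{cor:rs} is due to Ruzsa and Sz\'ekely \cite{rs}, who work on locally compact abelian groups. The finite-dimensional case, which is the one used for Theorem \ref{thm:behavior}, can also be deduced from the scalar case by working coordinatewise in a simplicial subcone.
\end{remark}

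\subsection{Applications}
We first make Theorem \ref{thm:behavior} explicit for systems with bounded delays, which may be distributed or of neutral type. Here $\hat P(s)=\sum_jP_js^j$ is entire, and finitely many of its coefficients determine $\N(U)$.

\begin{proposition}\label{prop:delay}
Let $d=1$, let $Z,X$ be finite-dimensional, let $\nu$ have compact support and let $\mathcal B=\ker P$. Given a subspace $U\subseteq Z$, let $\Delta\not\equiv0$ be a minor of $\hat P|_U$ of the largest possible size, with $\Delta=1$ if $\hat P|_U\equiv0$. Let $\kappa$ be the order of vanishing of $\Delta$ at $0$, and let $\ell\ge\kappa$. Then $z_0\in U$ belongs to $\N(U)$ if and only if there are $z_1,\dots,z_\ell\in U$ with
\begin{equation}\label{eq:toeplitz}
\sum_{i=0}^jP_{j-i}z_i=0,\qquad 0\le j\le\ell.
\end{equation}
\end{proposition}

When $L(K)=X$, Theorem \ref{thm:onto} shows that the valid integral linear constraints do not depend on the lengths of the delays. Otherwise they may. For
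$$v(t)-v(t-h)=w(t)-w(t-1),\qquad (v,w)\in K=\R_+^2,\quad h>0,$$
we have $P_0=0$ and $P_1=(h\;\;{-1})$. Hence $\N(\R^2)$ is spanned by $(1,h)$, $W=\R^2$, and the constraint holds exactly when $m^*(1,h)\ge0$.

On the nonnegative orthant, we obtain an efficient test that requires neither sign conditions nor controllability.

\begin{proposition}\label{prop:orthant}
Consider system (\ref{eq:sys}) on $K=\R^N_+$, with $E,L\in\mathbb Q^{n\times N}$ and rational $m^*$. Condition (ii) of Theorem \ref{thm:main} can be decided in polynomial time, by at most $N^2+1$ linear feasibility problems.
\end{proposition}

Finally, we illustrate Theorem \ref{thm:main} on the positive semidefinite cone. Let $Z$ and $X$ be the symmetric matrices of order $n+m$ and $n$, let $K=\{Q\succeq0\}$ and, as in \cite{bamieh,vmr}, let
$$E(Q)=JQJ^T,\qquad L(Q)=(A\;\;B)QJ^T+JQ(A\;\;B)^T,\qquad J=(I\;\;0).$$

\begin{proposition}\label{prop:psd}
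Let $\mathcal R$ be the reachable subspace of an arbitrary pair $(A,B)$. Then $S$ consists of the symmetric matrices with image in $\mathcal R$, and $K_S$ consists of the matrices $Q\succeq0$ with image in $\mathcal R\times\R^m$.
\end{proposition}
\begin{proof}
The three propositions are proved in Section \ref{sec:proofs}.
\end{proof}

In this case, condition (i) of Theorem \ref{thm:main} is the usual KYP inequality restricted to $\mathcal R\times\R^m$. The reversible subspace thus extends the classical passage to the controllable part of a system to general cones.

\section{Proofs}\label{sec:proofs}
The results are proved in the order in which they were stated.

\begin{proof} \textbf{Theorem \ref{thm:approx}}

We introduce a space of sums of squares (Step 1), show that $P$ is close to $L$ on it (Step 2), and solve $P(z)=0$ by successive corrections inside the cone (Step 3).

\textit{Step 1:} Let $\mathcal F$ be the space of real $g\in L_2(\R^d)$ with $\hat g(\omega)=0$ for $|\omega|>\Omega/2$. Its members are smooth, and it is invariant under differentiation and under the translations $\tau_hg=g(\cdot-h)$. By Plancherel's theorem and the Cauchy-Schwarz inequality,
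\begin{equation}\label{eq:bernstein}
\norm{\partial_ig}_2\le\tfrac{\Omega}{2}\norm{g}_2,\quad
\norm{\tau_hg-g}_2\le\tfrac{\Omega|h|}{2}\norm{g}_2,\quad
\norm{g}_\infty^2\le C\norm{g}_2^2
\end{equation}
on $\mathcal F$, where $C$ depends only on $\Omega$ and $d$. For a Banach space $Y$, let $\A(Y)$ consist of the functions
\begin{equation}\label{eq:rep}
w=\sum_{j=1}^\infty g_j^2\,y_j,\qquad g_j\in\mathcal F,\quad y_j\in Y,\quad\sum_j\norm{g_j}_2^2\norm{y_j}<\infty,
\end{equation}
and let $\norm{w}_\A$ be the infimum of the last sum over all representations of $w$. The series converges uniformly and in $L_1$. Hence $\norm{w}_1\le\norm{w}_\A$, $\norm{w}_\infty\le C\norm{w}_\A$, and $\hat w(\omega)=0$ for $|\omega|>\Omega$. The normed space $\A(Y)$ is complete, because nearly optimal representations of the terms of an absolutely convergent series merge into representations of its sum and of its tails.

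\textit{Step 2:} For $g,\tilde g\in\mathcal F$ and $y\in Y$, we claim that
\begin{equation}\label{eq:product}
\norm{g\tilde g\,y}_\A\le\norm{g}_2\norm{\tilde g}_2\norm{y}.
\end{equation}
We may assume that $g,\tilde g\ne0$ and, after multiplying one and dividing the other by a constant, that $\norm{g}_2=\norm{\tilde g}_2$. The claim then follows from $g\tilde g=(\frac{g+\tilde g}{2})^2-(\frac{g-\tilde g}{2})^2$ and the parallelogram law. Now apply (\ref{eq:bernstein}) and (\ref{eq:product}) to each term of (\ref{eq:rep}), using
$$\partial_i(g^2)=2g\,\partial_ig,\qquad\tau_h(g^2)-g^2=(\tau_hg-g)(\tau_hg+g).$$
The differentiated series converges uniformly, so termwise differentiation is valid. Since $\tau_h$ is also an isometry of $\A(Y)$, we obtain
$$\norm{\partial_iw}_\A\le\Omega\norm{w}_\A,\qquad\norm{\tau_hw-w}_\A\le\min(2,\Omega|h|)\norm{w}_\A.$$
In particular, $w$ is smooth and $h\mapsto\tau_hw$ is continuous in $\A(Y)$. An operator $M\in B(Z,X)$, applied pointwise, maps $\A(Z)$ to $\A(X)$ with norm at most $\norm{M}$. For $w\in\A(Z)$, the integrals in
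$$P(w)-L(w)=\int M_0(h)(\tau_hw-w)\dd\nu(h)+\sum_{0<|\alpha|\le r}\partial^\alpha\int M_\alpha(h)\tau_hw\dd\nu(h)$$
therefore exist in $\A(X)$, and
\begin{equation}\label{eq:small}
\norm{P(w)-L(w)}_\A\le\delta(\Omega)\norm{w}_\A.
\end{equation}

\textit{Step 3:} Fix $c'>c$ with $c'\delta(\Omega)\le\theta$. Every $e\in\A(X)$ equals $L(w)$ for some $K$-valued $w\in\A(Z)$ with $\norm{w}_\A\le c'\norm{e}_\A$. Indeed, for $e\ne0$, take a representation $e=\sum_jg_j^2x_j$ which is optimal within the factor $c'/c$. Write $x_j=L(k_j)$ as in Lemma \ref{lem:cone}(b) and put $w=\sum_jg_j^2k_j$. By Lemma \ref{lem:cone}(a), $w(t)\in K$ for all $t$.

Starting from $w_0=f^2z_0$, we may thus by (\ref{eq:small}) choose $K$-valued $w_j\in\A(Z)$ with
$$L(w_{j+1})=L(w_j)-P(w_j),\qquad\norm{w_{j+1}}_\A\le\theta\norm{w_j}_\A.$$
The series $z=\sum_{j\ge0}w_j$ converges absolutely in $\A(Z)$, hence at every point, and $z$ is $K$-valued by Lemma \ref{lem:cone}(a). As $P:\A(Z)\to\A(X)$ is bounded,
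$$P(z)=\sum_{j\ge0}\big(L(w_j)-L(w_{j+1})\big)=L(w_0)=f^2L(z_0)=0.$$
Finally, $\norm{z-f^2z_0}_1\le\sum_{j\ge1}\norm{w_j}_\A\le\frac{\theta}{1-\theta}\norm{z_0}$.
\end{proof}

\begin{proof} \textbf{Theorem \ref{thm:onto}}

\underline{$(i)\Rightarrow(ii)$:} For $z\in H$, we have $\int m^*(z)\ge p^*(L(\int z))=0$.

\underline{$(ii)\Rightarrow(iii)$:} Let $z_0\in K\cap\ker L$ and $0<\theta<1$. Theorem \ref{thm:approx} applies when $\Omega$ is small enough, and the resulting trajectory gives
$$0\le\int m^*(z(t))\dd t\le m^*(z_0)+\frac{\theta}{1-\theta}\norm{m^*}\norm{z_0}.$$
Now let $\theta\to0$.

\underline{$(iii)\Rightarrow(i)$:} Put $v(x)=\inf\{m^*(k)\mid k\in K,\ L(k)=x\}$. By Lemma \ref{lem:cone}(b), $v(x)\le c\norm{m^*}\norm{x}$. If $k'\in K$ and $L(k')=-x$, then (iii) gives $v(x)\ge-m^*(k')$. Thus $v$ is finite, and it is sublinear because $K$ is a convex cone. The Hahn-Banach theorem provides a linear $p^*\le v$, which is bounded by the upper estimate on $v$. For $k\in K$, we get $p^*(L(k))\le v(L(k))\le m^*(k)$.

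For the converse statement, choose $x_0\notin L(K)$, a nonzero $z_0\in K\cap\ker L$, and $m^*$ with $m^*(z_0)=-1$. Then (i) and (iii) fail. Put $E(z)=m^*(z)x_0$. For $z\in H$, identity (\ref{eq:state}) and Lemma \ref{lem:cone}(a) show that $\pm m^*(z(t))x_0\in L(K)$ a.e. Hence $m^*(z(t))=0$ a.e., and (ii) holds.
\end{proof}

\begin{proof} \textbf{Theorem \ref{thm:main}}

The cone $L(K_S)$ lies in $S$ and contains a dense subspace of $S$. Whether $X$ is finite-dimensional or $L(K_S)$ is closed, it follows that
\begin{equation}\label{eq:LKS}
L(K_S)=S.
\end{equation}
Next, let $z\in H$ have state $x$, and let $V$ be the closed span of the values of $x$. For almost every $t$, both $E(z(t))=x(t)$ and $L(z(t))=\dot x(t)$ lie in $V$, so that $z(t)\in K_V$. By (\ref{eq:state}) and Lemma \ref{lem:cone}(a), applied to $K_V$, we have $x(t)\in\lin L(K_V)$ for all $t$. Thus $\lin L(K_V)$ is dense in $V$, and $V\subseteq S$. Every trajectory therefore has its state in $S$ and takes its values in $K_S$ a.e.

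\underline{$(i)\Leftrightarrow(ii)\Leftrightarrow(iii)$:} Restrict $E$ and $L$ to operators from the Banach space $E^{-1}(S)\cap L^{-1}(S)$ to $S$, and replace $K$ by $K_S$. By the above, this does not change $H$. By (\ref{eq:LKS}), Theorem \ref{thm:onto} applies to the restricted system. Its three conditions are the present ones, since every bounded functional on $S$ extends to $X$.

Now let $\dim X=n$. We have $S_{j+1}\subseteq S_j$, and the sequence is constant after its first repetition. Hence $S_{n+1}=S_n$, which gives $S_n\subseteq S$. On the other hand, $S\subseteq S_j$ implies $S=\lin L(K_S)\subseteq S_{j+1}$. Thus $S=S_n$.

\underline{$(iv)\Rightarrow(i)$:} If $S\subseteq V_{j-1}$, then $p_j^*$ is nonpositive on the subspace $L(K_S)=S$, so $S\subseteq V_j$. By induction $K_S\subseteq K_{V_k}$, and $p^*$ satisfies (i).

\underline{$(i)\Rightarrow(iv)$:} As long as the convex cone $L(K_{V_{j-1}})$ differs from $V_{j-1}$, it lies in a closed half-space of $V_{j-1}$. We may then choose $p_j^*$ nonpositive on this cone and not identically zero on $V_{j-1}$. Each step lowers the dimension, so $L(K_{V_k})=V_k$ for some $k\le n$. Then $V_k\subseteq S$, and the functional in (i) satisfies the last inequality in (iv).
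\end{proof}

\begin{proof} \textbf{Corollary \ref{cor:rs}}

Put $z_0=\int y$. On $\R\times Z$, consider the admissible cone $\R_+\times K$ and the operator $P(g,z)=g*y-z$. It has the form (\ref{eq:P}), with $r=0$, with $\nu$ equal to Lebesgue measure plus a unit mass at $0$, and with $M_0(0)(a,v)=-v$ and $M_0(h)(a,v)=a\,y(h)$ for $h\ne0$. Its static part is $L(a,v)=az_0-v$. Given $b\in Z$, we have $az_0-b\in K$ for large $a$, and $L(a,az_0-b)=b$. Theorem \ref{thm:approx} therefore applies to the equilibrium $(1,z_0)$. For small $\theta$, it yields $g\ge0$ with $g*y\in K$ a.e.\ and $\norm{g-f^2}_1<1$. Then $\int g>0$, and we divide $g$ by this number.
\end{proof}

\begin{proof} \textbf{Theorem \ref{thm:behavior}}

If $z\in\mathcal B$ is $K$-valued and $z_0=\int z$, then $z\in F(z_0)$ a.e.\ by Lemma \ref{lem:cone}(a), so $z_0\in\N(F(z_0))$. Conversely, let $z_0\in K$ be the integral of some $y\in\mathcal B$ with values in $F(z_0)$. In the finite-dimensional space $F(z_0)$, the point $z_0$ is interior to $K\cap F(z_0)$. Corollary \ref{cor:rs} gives a probability density $g$ such that $g*y$ is $K$-valued. This function has integral $z_0$. It belongs to $\mathcal B$, since $g*y=\int g(h)\tau_hy\dd h$ in $L_1$. This proves the first claim.

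Suppose that $W_j$ is a subspace, and choose $\bar z\in K\cap\N(W_j)$ so that $\dim F(\bar z)$ is maximal. For any $z_0\in K\cap\N(W_j)$, the subspace $F(\bar z+z_0)$ contains $F(\bar z)$ and $F(z_0)$, and by maximality it equals $F(\bar z)$. Hence $W_{j+1}=F(\bar z)$ is a subspace. The map $W_j\mapsto W_{j+1}$ preserves inclusions and $W_1\subseteq W_0$, so the sequence decreases and is constant from $j=N$ on. Consequently,
\begin{equation}\label{eq:zbar}
W=F(\bar z)\quad\text{for some }\bar z\in K\cap\N(W).
\end{equation}

\underline{$(i)\Rightarrow(ii)$:} Let $z\in\mathcal B$ be $K$-valued. If $z\in W_j$ a.e., then $\int z\in K\cap\N(W_j)$, and so $z\in F(\int z)\subseteq W_{j+1}$ a.e. By induction, $z\in K\cap W$ a.e.\ and $\int z\in\N(W)$. Thus $\int m^*(z)\ge q^*(\int z)=0$.

\underline{$(ii)\Rightarrow(iii)$:} Let $z_0\in K\cap\N(W)$ and put $z_\varepsilon=z_0+\varepsilon\bar z$, with $\varepsilon>0$ and $\bar z$ from (\ref{eq:zbar}). Since $W\subseteq F(z_\varepsilon)$, we have $z_\varepsilon\in\N(W)\subseteq\N(F(z_\varepsilon))$. The first claim and (ii) give $m^*(z_\varepsilon)\ge0$, and we let $\varepsilon\to0$.

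\underline{$(iii)\Rightarrow(i)$:} Let $\pi:W\to W/\N(W)$ be the quotient map. For $v\in W$ and large $a$, (\ref{eq:zbar}) gives $v+a\bar z\in K\cap W$ and $\pi(v+a\bar z)=\pi(v)$. So $\pi$ maps $K\cap W$ onto $W/\N(W)$. The implication $(iii)\Rightarrow(i)$ of Theorem \ref{thm:onto}, with $P=L=\pi$, yields $p^*$ with $p^*\circ\pi\le m^*$ on $K\cap W$. Let $q^*$ be any extension of $p^*\circ\pi$ to $Z$.
\end{proof}

\begin{proof} \textbf{Proposition \ref{prop:delay}}

Choose bases in $U$ and $X$, and write $\hat P$ for the matrix of $\hat P|_U$.

Suppose that $z_0=\int y$, where $y\in\mathcal B$ is $U$-valued. Convergent real power series form a principal ideal domain, so near $s=0$ there is a Smith factorization $\hat P=T_1DT_2$. Here $T_1,T_2$ are analytic and invertible, and the only nonzero entries of $D$ are powers of $s$ in the first $\rho$ diagonal positions. Since $\hat P(i\omega)\hat y(\omega)=0$, the first $\rho$ components of $T_2(i\omega)\hat y(\omega)$ vanish for small $\omega\ne0$. By continuity, so do those of $T_2(0)z_0$. Hence $\zeta(s)=T_2(s)^{-1}T_2(0)z_0$ satisfies $\hat P\zeta=0$ and $\zeta(0)=z_0$, and its Taylor coefficients solve (\ref{eq:toeplitz}).

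Conversely, let (\ref{eq:toeplitz}) hold and put $\zeta(s)=\sum_{i=0}^\ell z_is^i$, so that $\hat P\zeta=O(s^{\kappa+1})$. Order the bases so that $\Delta$ is the determinant of the upper left block of $\hat P$. Let $G$ be the adjugate of this block, padded with zeros to the size of $\hat P^T$. The Schur complement of the block vanishes by the choice of $\Delta$, which gives $\hat PG\hat P=\Delta\hat P$. Writing $\Delta(s)=as^\kappa+O(s^{\kappa+1})$, we see that
$$\eta(s)=\frac{\Delta(s)\zeta(s)-G(s)\hat P(s)\zeta(s)}{as^\kappa}$$
satisfies $\hat P\eta=0$ and $\eta(0)=z_0$. The Laplace transforms of real compactly supported distributions form a ring, which contains the real polynomials and the entries of $\hat P$. A member that vanishes at $0$ remains in the ring after division by $s$, because a compactly supported distribution with zero integral has a compactly supported primitive. Thus $\eta$ is the transform of a compactly supported $U$-valued distribution annihilated by $P$. Convolution with a test function of integral one turns it into a $U$-valued member of $\mathcal B$ with integral $z_0$.
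\end{proof}

\begin{proof} \textbf{Proposition \ref{prop:orthant}}

The minors of $L-sE$ have degree at most $n$, so Proposition \ref{prop:delay} applies with $\ell=n$. That is, $z_0\in\N(U)$ if and only if
$$z_0,\dots,z_n\in U,\qquad Lz_0=0,\qquad Lz_i=Ez_{i-1}\quad(1\le i\le n)$$
for some $z_1,\dots,z_n$. On the orthant, $F(z_0)$ is the coordinate subspace given by the support of $z_0$. Hence $W_{j+1}$ in (\ref{eq:W}) is spanned by those unit vectors $e_k$ for which the above system is solvable with $U=W_j$, $z_0\ge0$ and $e_k^Tz_0\ge1$. This determines $W$ after $N^2$ feasibility problems. By Theorem \ref{thm:behavior}, the integral constraint fails exactly when the system is solvable with $U=W$, $z_0\ge0$ and $m^*(z_0)\le-1$. Each problem has $(n+1)N$ variables, and its coefficients are, up to sign, $0$, $1$ or entries of the data. It can therefore be solved in polynomial time.
\end{proof}

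\begin{proof} \textbf{Proposition \ref{prop:psd}}

For $\xi\in\mathcal R$, there is a compactly supported solution of $\dot x=Ax+Bu$ with piecewise continuous $u$ and $x(0)=\xi$. The outer product of $(x,u)$ with itself belongs to $H$, so $\xi\xi^T\in S$ by the proof of Theorem \ref{thm:main}. These matrices span the symmetric matrices with image in $\mathcal R$.

For the reverse inclusion, let $\Pi$ be a surjective matrix with kernel $\mathcal R$. Then $\Pi B=0$ and $\Pi A=\bar A\Pi$ for some $\bar A$. Put $\bar S=\Pi S\Pi^T$, $\bar S_+=\{Y\in\bar S\mid Y\succeq0\}$ and $\Lambda(Y)=\bar AY+Y\bar A^T$. Since $\Pi L(Q)\Pi^T=\Lambda(\Pi E(Q)\Pi^T)$, (\ref{eq:LKS}) gives $\bar S\subseteq\Lambda(\bar S_+)\subseteq\Lambda(\bar S)$. Comparing dimensions, $\Lambda$ is a bijection of $\bar S$. It follows that $\bar S_+=\bar S$, and so $\bar S=\{0\}$.

Every $Q\in K_S$ thus satisfies $\Pi JQJ^T\Pi^T=0$, and hence $\Pi JQ=0$. This says that the image of $Q$ lies in $\mathcal R\times\R^m$. Moreover, $\Pi JQ=0$ implies $\Pi E(Q)=0$ and
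$$\Pi L(Q)=\bar A\Pi JQJ^T+\Pi JQ(A\;\;B)^T=0.$$
Therefore every matrix in $S=L(K_S)$ has its image in $\mathcal R$, and every $Q\succeq0$ with $\Pi JQ=0$ belongs to $K_S$.
\end{proof}

\section{Conclusions}\label{sec:concl}
We have shown that in finite dimensions, every integral linear constraint on the integrable cone-valued solutions of $\frac{d}{dt}E(z)=L(z)$ is equivalent to a conic inequality on the subcone determined by the reversible subspace. For closed cones in Banach spaces, the same holds under a closed range condition. When $L(K)=X$, the answer does not depend on $E$, nor on delays or spatial derivatives that leave the static part unchanged.

Two limitations suggest further work. First, the results concern trajectories that are integrable on the whole line or space. Trajectories that start from rest at a finite time can form a much smaller set, as $\dot x=u$, $|u|\le x$ shows. Second, although Theorem \ref{thm:behavior} covers partial differential equations with finitely many unknowns, we have given a finite description of the subspaces $\N(U)$ only for one independent variable and bounded delays.

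\begin{thebibliography}{99}
\bibitem{afo} J.-P. Aubin, H. Frankowska and C. Olech. Controllability of convex processes. \emph{SIAM J. Control Optim.} 24 (1986), 1192--1211.
\bibitem{bamieh} B. Bamieh. Linear-quadratic problems in systems and controls via covariance representations and linear-conic duality: finite-horizon case. arXiv:2401.01422, 2024.
\bibitem{bw} J. M. Borwein and H. Wolkowicz. Regularizing the abstract convex program. \emph{J. Math. Anal. Appl.} 83 (1981), 495--530.
\bibitem{briat13} C. Briat. Robust stability and stabilization of uncertain linear positive systems via integral linear constraints: $L_1$-gain and $L_\infty$-gain characterization. \emph{Int. J. Robust Nonlinear Control} 23 (2013), 1932--1954.
\bibitem{briat26} C. Briat. Optimal control and dissipativity of linear Hermitian matrix-valued dynamical systems. arXiv:2606.08856, 2026.
\bibitem{eising} J. Eising and M. K. Camlibel. A geometric approach to convex processes: from reachability to stabilizability. arXiv:2106.05128, 2021.
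\bibitem{liu} M. Liu and G. Pataki. Exact duals and short certificates of infeasibility and weak infeasibility in conic linear programming. arXiv:1507.00290, 2015.
\bibitem{loria} A. Lor\'ia, E. Panteley, D. Popovi\'c and A. R. Teel. A nested Matrosov theorem and persistency of excitation for uniform convergence in stable nonautonomous systems. \emph{IEEE Trans. Automat. Control} 50 (2005), 183--198.
\bibitem{rantzer} A. Rantzer. On the Kalman-Yakubovich-Popov lemma. \emph{Systems Control Lett.} 28 (1996), 7--10.
\bibitem{robinson} S. M. Robinson. Normed convex processes. \emph{Trans. Amer. Math. Soc.} 174 (1972), 127--140.
\bibitem{rs} I. Z. Ruzsa and G. J. Sz\'ekely. Convolution quotients of nonnegative functions. \emph{Monatsh. Math.} 95 (1983), 235--239.
\bibitem{vmr} E. Vladu, A. Megretski and A. Rantzer. On integral linear constraints on convex cones. arXiv:2604.01511, 2026.
\bibitem{waki} H. Waki and N. Sebe. Application of facial reduction to $H_\infty$ state feedback control problem. arXiv:1606.03529, 2016.
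\bibitem{willems} J. C. Willems. Least squares stationary optimal control and the algebraic Riccati equation. \emph{IEEE Trans. Automat. Control} 16 (1971), 621--634.
\bibitem{wong} K.-T. Wong. The eigenvalue problem $\lambda Tx+Sx$. \emph{J. Differential Equations} 16 (1974), 270--280.
\bibitem{you} S. You, A. Gattami and J. C. Doyle. Primal robustness and semidefinite cones. arXiv:1503.07561, 2015.
\bibitem{zk} J. Zowe and S. Kurcyusz. Regularity and stability for the mathematical programming problem in Banach spaces. \emph{Appl. Math. Optim.} 5 (1979), 49--62.
\end{thebibliography}

\end{document}
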